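\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\hU}{\hat{U}}
\newcommand{\hu}{\hat{u}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\ang}{angle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A short proof of PCA consistency for high-dimensional outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Choi and Marron modeled high-dimensional outliers by scale mixtures along spike directions, and gave almost sure rates at which PCA recovers those directions. Their proof descends through the tiers of spikes by induction. We give a direct proof. After one diagonal rescaling, the sample covariance matrix differs from a coordinate projection by a matrix of vanishing norm. The eigenvector equation then separates all tiers in a single inequality. The argument keeps the original rates, needs only four moments, and treats the fully and the partly consistent scenarios together.

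\section{Introduction}

An outlier may be a nuisance, or it may be the most informative observation in a study. In either role it is hard to recognize when the dimension $d$ is comparable to the sample size $n$ or larger, because distances between observations then consist mostly of noise. A common remedy is to project the data onto a few principal components first. This helps only if principal component analysis (PCA) retains the directions in which the outliers stand out.

Choi and Marron (2019), cited below as CM, studied this question in a model whose spike eigenvalues fall into tiers of sizes $\delta_1>\cdots>\delta_M$. Their main result, Theorem 5.2, says that the $m$-th tier is recovered when $\delta_m$ dominates $d/n$ and is lost when $d/n$ dominates $\delta_m$, with explicit almost sure rates. It rests on their Theorem 5.1 about sample eigenvalues. The delicate point is that the squared angles must be of smaller order than the ratios of neighboring tiers, whether those ratios tend to constants or to zero.

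We reprove both theorems. The idea is to standardize each recoverable coordinate by the size of its own tier, and \emph{every other coordinate by the size of the last recoverable tier}. On this scale the noise disappears. If $\Delta$ is the diagonal matrix of these sizes, the sample covariance matrix $\hS$ satisfies
\[
\Delta^{-1/2}\,\hS\,\Delta^{-1/2}=\begin{pmatrix}I&0\\0&0\end{pmatrix}+o(1)
\]
in operator norm. The spike eigenvalues can be read off from this relation. Inserting it into the eigenvector equation and taking norms gives all the little-$o$ rates at once.

Section \ref{sec:related} compares the argument with earlier work, and Section \ref{sec:model} sets up the model. The theorems are stated in Section \ref{sec:pca} and illustrated in Section \ref{sec:toy}. Section \ref{sec:proofs} contains the proofs.

\section{Related work}\label{sec:related}

PCA asymptotics grew up in three domains. Anderson (1963) treated fixed $d$. For $d$ proportional to $n$, the spike model of Johnstone (2001) was analyzed by Baik and Silverstein (2006) and Paul (2007). For fixed $n$ and growing $d$, Jung and Marron (2009) established subspace consistency and strong inconsistency. Shen, Shen and Marron (2016) joined these domains in one framework, which CM extended to outliers. Finer results, in probability or in distribution and under other hypotheses, are due to Wang and Fan (2017), Cai, Han and Pan (2020), and Dinh, Le and Ho (2026).

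The only proof of the present theorems that we know is that of CM, adapted from Shen et al. It first finds the limit of the largest eigenvalue of the fully whitened sample covariance matrix. It then estimates several double sums of squared eigenvector entries to settle the last recoverable tier, and works back to the first tier by induction. Bounded spikes are referred to the theorem of Baik and Silverstein.

Our approach belongs to relative perturbation theory. Barlow and Demmel (1990), Demmel and Veseli\'c (1992) and Li (1998) showed that the eigenvectors of a graded matrix are controlled by a diagonally scaled error and by relative gaps. Our inequality \eqref{eq:main} is an elementary estimate of their type. Statistical uses of this principle include Jirak and Wahl (2018) and, for eigenvalues, Barzilai and Shamir (2024). The usual scaling by the population covariance does not make the error small in norm here, unless $d/n\to0$. The relative rank condition in Corollary 1 of Jirak and Wahl is also too strong, since it needs $d/(\sqrt n\,\delta_m)$ to be small and we know this only for $d/(n\delta_m)$. We therefore put a floor under the scaling. The floor plays the same part as the ridge term in the relative covariance bounds of Ostrovskii and Rudi (2019).

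With this scaling, the eigenvector theorem needs no induction, no limit theorem for the whitened matrix, and no quoted eigenvector perturbation theorem. Its only random matrix input is the law of Bai and Yin (1993) for i.i.d.\ noise without spikes, which the earlier proofs also use. From Shen et al.\ and CM we keep the splitting of the Gram matrix for the bulk eigenvalues, and the short arguments for the trailing eigenvectors in Step 3 of Section \ref{sec:vec}. The resampling in Lemma \ref{lem:blocks} is a pathwise form of the standard inequality $\Ex\|X\|\le\Ex\|X+X'\|$ for an independent centered $X'$. Section \ref{sec:edge} uses Schur complements and concentration of quadratic forms, both familiar from Bai and Silverstein (1998) and Paul (2007).

\section{Model and Notations}\label{sec:model}

Let $(z_{kj})_{k,j\ge1}$ be an infinite array of i.i.d.\ variables with mean zero, variance one and finite fourth moment. Let $(b_{kj})_{k,j\ge1}$ be independent Bernoulli variables, independent of the first array, with $P(b_{kj}=1)=w_k$. Given an orthonormal basis $U_1,\dots,U_d$, the observations in the model of CM are
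\begin{equation}\label{eq:model}
X_j=\sum_{k=1}^d y_{kj}U_k,\qquad
y_{kj}=\sqrt{\tau_{k,1}}\,(1-b_{kj})z_{kj}+\sqrt{\tau_{k,2}}\,b_{kj}z_{kj},\qquad 1\le j\le n.
\end{equation}
Thus a proportion of about $w_k$ of the sample has variance $\tau_{k,2}$ along $U_k$, and the rest has variance $\tau_{k,1}$. The population eigenvalue belonging to $U_k$ is
\[
\lambda_k=(1-w_k)\tau_{k,1}+w_k\tau_{k,2}.
\]
The dimension and the variances depend on $n$, while the two arrays and the $w_k$ do not. We let $n\to\infty$ with $d/n\to c\in[0,\infty]$.

The matrix $\hS=n^{-1}\sum_jX_jX_j^T$ has eigenvalues $\hl_1\ge\cdots\ge\hl_d$ and orthonormal eigenvectors $\hU_1,\dots,\hU_d$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. Limits and the symbols $o$ and $O$ are almost sure, and for matrices they refer to the operator norm.

\section{PCA consistency}\label{sec:pca}

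The first $K<d$ directions are spikes, with $K$ fixed. A spike index $k$ belongs to $I_{main}$ if $w_k=0$ and to $I_{out}$ otherwise. Fix $0=p_0<p_1<\cdots<p_M=K$ and put $p_{M+1}=d$. The tiers and their subspaces are
\[
H_m=\{p_{m-1}+1,\dots,p_m\},\qquad S_m=\operatorname{span}\{U_k:k\in H_m\},\qquad 1\le m\le M+1.
\]
The first two assumptions set a common noise level $c_\lambda\in(0,\infty)$.

\begin{assumption}\label{as:noise}
$\tau_{k,1}\to c_\lambda$ and $\tau_{k,2}\to c_\lambda$, uniformly in $K<k\le d$.
\end{assumption}
\begin{assumption}\label{as:out}
$\tau_{k,1}\to c_\lambda$ for $k\in I_{out}$.
\end{assumption}

The other two give each tier a size $\delta_m=\delta_m^{(n)}$ and keep these sizes apart. Put $\delta_0=\infty$ and $\delta_{M+1}=c_\lambda$.

\begin{assumption}\label{as:tier}
Let $k\in H_m$ with $m\le M$. Then $\tau_{k,1}/\delta_m\to1$ if $k\in I_{main}$, and $w_k\tau_{k,2}/\delta_m\to1$ if $k\in I_{out}$.
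\end{assumption}
\begin{assumption}\label{as:gap}
$\liminf\delta_m/\delta_{m+1}>1$ for $1\le m\le M$.
\end{assumption}

These are Assumptions 5.1--5.4 of CM in the form in which their proofs use them. The uniformity in Assumption \ref{as:noise} is used in their Lemma 7.4. Their Assumption 5.3 is printed with $w_k$ in the denominator, but their discussion shows that the form above is meant.

There are two scenarios, and in both $h$ denotes the last recoverable tier:
\begin{itemize}
\item[(a)] $d/(n\delta_M)\to0$, in which case we set $h=M$;
\item[(b)] $d/(n\delta_h)\to0$ and $d/(n\delta_{h+1})\to\infty$ for some $1\le h<M$.
\end{itemize}
Scenario (b) forces $c=\infty$. Write $p=p_h$ for the number of recoverable directions.

\begin{theorem}[CM, Theorem 5.1]\label{thm:val}
Let Assumptions \ref{as:noise}--\ref{as:gap} hold, in scenario (a) or (b).
\begin{itemize}
\item[(i)] For $i\in H_m$ with $m\le h$, we have $\hl_i/\delta_m\to1$. Equivalently, $\hl_i/\tau_{i,1}\to1$ for main spikes and $\hl_i/(w_i\tau_{i,2})\to1$ for outlier spikes. Here, if $c=0$, the outlier variances $\tau_{k,2}$, $k\in I_{out}$, are required to diverge.
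\item[(ii)] Uniformly in $p<i\le n\wedge d$,
\begin{itemize}
\item[$\bullet$] if $0\le c<\infty$, then $c_\lambda(1-\sqrt c)^2-o(1)\le\hl_i\le c_\lambda(1+\sqrt c)^2+o(1)$;
\item[$\bullet$] if $c=\infty$, then $n\hl_i/d\to c_\lambda$.
\end{itemize}
\end{itemize}
\end{theorem}

The proviso for $c=0$ is the condition $\tau_{k,1}/\tau_{k,2}\to0$ that CM use in proving their Lemma 7.3. Without it we still prove that $\hl_i$ is asymptotic to the $i$-th largest population eigenvalue. The main theorem concerns the directions.

\begin{theorem}[CM, Theorem 5.2]\label{thm:vec}
Let Assumptions \ref{as:noise}--\ref{as:gap} hold, in scenario (a) or (b), with $0<c\le\infty$.
\begin{itemize}
\item[(i)] For $i\in H_m$ with $m<h$,
\[
\ang(\hU_i,S_m)=o\Big(\Big\{\frac{\delta_m}{\delta_{m-1}}\vee\frac{\delta_{m+1}}{\delta_m}\Big\}^{1/2}\Big).
\]
\item[(ii)] For $i\in H_h$,
\[
\ang(\hU_i,S_h)=o\Big(\Big\{\frac{\delta_h}{\delta_{h-1}}\Big\}^{1/2}\Big)\vee O\Big(\Big\{\frac{d}{n\delta_h}\Big\}^{1/2}\Big).
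\]
\item[(iii)] In scenario (a), $\ang(\hU_i,S_{M+1})=O(\{d/(n\delta_M)\}^{1/2})$ uniformly in $K<i\le d$.
\item[(iv)] In scenario (b), $|\langle\hU_i,U_i\rangle|=O(\{n\lambda_i/d\}^{1/2})$ uniformly in $p<i\le n$.
\end{itemize}
\end{theorem}

All four bounds tend to zero. Parts (i)--(iii) express subspace consistency, and part (iv) expresses strong inconsistency. For a tier with a single element, (i) and (ii) give consistency of the individual eigenvector.

\section{Illustration using toy examples}\label{sec:toy}

Two coordinates already show where the little-$o$ rates come from. Suppose they have sample variances $\delta_1>\delta_2$ and sample correlation $\rho$. The angle $\phi$ between the leading eigenvector and the first axis satisfies
\[
\tan2\phi=\frac{2|\rho|\sqrt{\delta_1\delta_2}}{\delta_1-\delta_2}.
\]
If $\delta_2/\delta_1$ stays away from one, then $\rho\to0$ gives $\phi=o(\sqrt{\delta_2/\delta_1})$. So a law of large numbers on the correlation scale is enough, and no rate of convergence is needed.

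Three more examples show that the conventions of Section \ref{sec:pca} cannot be dropped. In each, $c_\lambda=1$.
\begin{itemize}
\item \emph{The position of $w_k$.} Take $d=n$, $K=M=2$, $w_1=1/2$, $w_2=0$, $\tau_{1,1}=1$ and $\tau_{1,2}=\tau_{2,1}=n$. The printed assumption of CM holds with $\delta_1=2n$ and $\delta_2=n$. But $\lambda_1\sim n/2$ and $\lambda_2=n$, so Theorem \ref{thm:vec}, after relabeling, aligns $\hU_1$ with $U_2$.
\item \emph{The proviso for $c=0$.} Take $d=2$, $K=1$, $w_1=1/2$, $\tau_{1,1}=1$ and $\tau_{1,2}=4$. Then $\hl_1\to5/2$, whereas $w_1\tau_{1,2}=2$.
\item \emph{The ranges of $i$.} The upper bound in Theorem \ref{thm:val}(ii), printed in CM for $\hl_1$, must start at $\hl_{K+1}$ in view of part (i). For $i>n$ we have $\hl_i=0$, and $\hU_i$ is an arbitrary vector of the kernel. In scenario (b) with bounded $z_{kj}$, the projection of $U_{n+1}$ onto the range of $\hS$ has squared length at most $U_{n+1}^T\hS U_{n+1}/\hl_n\to0$. Hence $\hU_{n+1}$ can be chosen nearly equal to $U_{n+1}$, and Theorem \ref{thm:vec}(iv) has to stop at $i=n$.
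\end{itemize}

\section{Proofs}\label{sec:proofs}

By rotating and scaling the data, we may take $U_1,\dots,U_d$ to be the standard basis and $c_\lambda=1$. Then $\hS=GG^T$, where $G=n^{-1/2}(y_{kj})$ is $d\times n$. Inequalities are asserted for all large $n$.

We use two forms of Weyl's inequality for symmetric matrices. If $P\preceq P'$, each ordered eigenvalue of $P$ is at most the corresponding one of $P'$. If a positive semidefinite matrix of rank at most $p$ is added to $P$, all eigenvalues of the sum after the first $p$ lie between the extreme eigenvalues of $P$. We also use the following classical law.

\begin{lemma}[Bai and Yin, 1993]\label{lem:BY}
Let $\sqrt n\,Z$ be the upper left $q\times n$ corner of an infinite i.i.d.\ array with mean zero, variance one and finite fourth moment, where $q/n\to c$. If $c<\infty$, the first and the $(q\wedge n)$-th singular values of $Z$ tend to $1+\sqrt c$ and $|1-\sqrt c|$. If $c=\infty$, then $(n/q)Z^TZ=I_n+o(1)$.
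\end{lemma}

Bai and Yin prove this for $0<c<\infty$. For $c=0$, enlarge the corner to $\lceil\eta n\rceil$ rows. Then $ZZ^T$ is a principal submatrix of the enlarged Gram matrix, and we let $\eta\downarrow0$ along a sequence. For $c=\infty$, apply the same argument to the transposed array.

The next lemma deals with the mixture. Define the following matrices with $n$ columns:
\[
W=\Big(\frac{y_{kj}}{\sqrt{n\lambda_k}}\Big)_{k\le K},\qquad
G_0=\Big(\frac{y_{kj}}{\sqrt n}\Big)_{K<k\le d},\qquad
N=\Big(\frac{z_{kj}}{\sqrt n}\Big)_{K<k\le d}.
\]

\begin{lemma}\label{lem:blocks}
$WW^T\to I_K$ and $\|G_0-N\|=o(\sqrt{1+d/n})$.
\end{lemma}

\begin{proof}
By \eqref{eq:model}, row $k$ of $\sqrt n\,W$ is a combination of the sequences $((1-b_{kj})z_{kj})_j$ and $(b_{kj}z_{kj})_j$, which do not depend on $n$. The coefficients are at most $(1-w_k)^{-1/2}$ and $w_k^{-1/2}$; if $w_k\in\{0,1\}$, omit the sequence that vanishes. The strong law for the finitely many products of these sequences gives $WW^T-\Ex WW^T\to0$, and $\Ex WW^T=I_K$.

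Next, $G_0=D_1N+(D_2-D_1)N^\circ$, where $D_r=\diag(\sqrt{\tau_{k,r}})_{k>K}=I+o(1)$ and $N^\circ=n^{-1/2}(b_{kj}z_{kj})_{k>K}$. By Lemma \ref{lem:BY} we have $\|N\|=O(\sqrt{1+d/n})$, so it suffices to bound $N^\circ$ in the same way. Take an independent copy $(z'_{kj})$ of $(z_{kj})$ and put $N'=n^{-1/2}((1-b_{kj})z'_{kj})_{k>K}$. The entries of $N^\circ+N'$ again come from an i.i.d.\ array, so Lemma \ref{lem:BY} applies to this sum. If $u,v$ are leading unit singular vectors of $N^\circ$, then
\[
\|N^\circ\|=u^TN^\circ v\le\|N^\circ+N'\|+|u^TN'v|.
\]
Given $(b_{kj})$ and $(z_{kj})$, the variable $\sqrt n\,u^TN'v$ is a combination of the $z'_{kj}$ whose squared coefficients sum to at most one. Hence $\Ex(u^TN'v)^4\le(3+\Ex z_{11}^4)/n^2$. This is summable, so $u^TN'v\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:val}}\label{sec:val}

Let $c>0$. We prove (i), and (ii) for $c\ge1$, which is all that Theorem \ref{thm:vec} needs. The remaining cases are in Section \ref{sec:edge}.

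\medskip\noindent\emph{Step 1: the bulk.}
Let $A$ consist of the first $p$ rows of $G$, and $B$ of the others. For a spike $k\in H_m$, the assumptions give $\lambda_k=(1+o(1))\delta_m+O(1)$. Rows with $p<k\le K$ occur only in scenario (b), and by Lemma \ref{lem:blocks} their squared lengths are $O(\lambda_k)=o(d/n)$. The two lemmas therefore give
\begin{equation}\label{eq:B}
B^TB=N^TN+o(d/n),\qquad\|B\|^2=O(d/n).
\end{equation}
Since $G^TG=A^TA+B^TB$ and $A$ has $p$ rows, each $\hl_i$ with $p<i\le n\wedge d$ lies between the extreme eigenvalues of $B^TB$. For $c\ge1$, part (ii) now follows from \eqref{eq:B} and Lemma \ref{lem:BY}, the lower bound being trivial when $c=1$.

\medskip\noindent\emph{Step 2: the spikes.}
Define $d\times d$ diagonal matrices $\Delta$ and $J$ by
\[
\Delta_k=\delta_{m\wedge h}\quad(k\in H_m,\ 1\le m\le M+1),\qquad J_k=\mathbf 1\{k\le p\}.
\]
As $c>0$, we have $\delta_h\to\infty$, so $\lambda_k/\Delta_k\to1$ for $k\le p$. By Lemma \ref{lem:blocks}, the Gram matrix of the first $p$ rows of $\Delta^{-1/2}G$ tends to $I_p$. The other rows form $B/\sqrt{\delta_h}$, whose norm tends to zero by \eqref{eq:B}. Hence
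\begin{equation}\label{eq:key}
\Delta^{-1/2}\,\hS\,\Delta^{-1/2}=J+E,\qquad\varepsilon:=\|E\|\to0.
\end{equation}
It follows that $\Delta(J-\varepsilon I)\preceq\hS\preceq\Delta(J+\varepsilon I)$. Both bounds are diagonal with nonincreasing entries, so
\begin{equation}\label{eq:val}
|\hl_i/\delta_m-1|\le\varepsilon\qquad(i\in H_m,\ m\le h).
\end{equation}
This is part (i).\qed

\subsection{Proof of Theorem \ref{thm:vec}}\label{sec:vec}

Write $\hu_{ki}$ for the $k$-th entry of $\hU_i$, so that $\sin^2\ang(\hU_i,S_m)=\sum_{k\notin H_m}\hu_{ki}^2$. An angle in $[0,\pi/2]$ is at most $\pi/2$ times its sine, so it is enough to bound these sums.

\medskip\noindent\emph{Step 1: one inequality for all tiers.}
Fix $i\in H_m$ with $m\le h$, and set
\[
\theta=\frac{\hl_i}{\delta_m},\qquad r_k=\frac{\delta_m}{\Delta_k},\qquad x_k=\frac{\hu_{ki}}{\sqrt{r_k}},\qquad
T=\sum_{k\notin H_m}(r_k\vee r_k^{-1})\,\hu_{ki}^2.
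\]
By \eqref{eq:key}, the equation $\hS\hU_i=\hl_i\hU_i$ reads
\[
(\theta r_k-J_k)\,x_k=(Ex)_k,\qquad 1\le k\le d.
\]
By Assumption \ref{as:gap}, there is a constant $\gamma\in(0,1/2)$ with $\delta_{l+1}/\delta_l\le1-2\gamma$ for $1\le l\le M$. For $k\notin H_m$, either $J_k=1$ and $r_k\wedge r_k^{-1}\le1-2\gamma$, or $J_k=0$ and $r_k\ge1$. In both cases $|r_k-J_k|\ge2\gamma(1\vee r_k)$. Since $|\theta-1|\le\varepsilon<\gamma$ by \eqref{eq:val}, we get $|\theta r_k-J_k|\ge\gamma(1\vee r_k)$. Squaring the equation and summing over $k\notin H_m$ gives
\begin{equation}\label{eq:main}
\gamma^2\,T\le\|Ex\|^2\le\varepsilon^2\|x\|^2\le\varepsilon^2(1+T).
\end{equation}
Therefore $T\le\varepsilon^2/(\gamma^2-\varepsilon^2)\to0$.

The weights in $T$ are at least $\delta_{m-1}/\delta_m$ for $k\le p_{m-1}$. If $m<h$, they are at least $\delta_m/\delta_{m+1}$ for $k>p_m$. So $T\to0$ proves (i).

\medskip\noindent\emph{Step 2: the last recoverable tier.}
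The spectral decomposition gives $\hl_i\hU_i\hU_i^T\preceq GG^T$ for every $i$. Passing to principal submatrices, we obtain
\begin{equation}\label{eq:rows}
\hl_i\sum_{k>p}\hu_{ki}^2\le\|B\|^2,\qquad\hl_i\,\hu_{ii}^2\le\hS_{ii}.
\end{equation}
For $i\in H_h$, Step 1 and \eqref{eq:B} then yield (ii):
\[
\sum_{k\notin H_h}\hu_{ki}^2\le T\,\frac{\delta_h}{\delta_{h-1}}+\frac{\|B\|^2}{\hl_i}
=o\Big(\frac{\delta_h}{\delta_{h-1}}\Big)+O\Big(\frac d{n\delta_h}\Big).
\]

\medskip\noindent\emph{Step 3: the trailing eigenvectors.}
In scenario (a) we have $p=K$. The rows and columns of $(\hu_{kl})$ are unit vectors, so for every $i>K$,
\[
\sum_{k\le K}\hu_{ki}^2\le K-\sum_{k,l\le K}\hu_{kl}^2=\sum_{l\le K}\sum_{k>K}\hu_{kl}^2\le\frac{K\|B\|^2}{\hl_K}=O\Big(\frac d{n\delta_M}\Big).
\]
This proves (iii).

In scenario (b) we have $\hl_i\sim d/n$ uniformly in $p<i\le n$. By \eqref{eq:rows}, part (iv) follows once $\hS_{ii}=O(\lambda_i)$ uniformly in $i\le n$. For $i\le K$ this is Lemma \ref{lem:blocks}. For $K<i\le n$, Assumption \ref{as:noise} and Lemma \ref{lem:BY} give
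\[
\frac{\hS_{ii}}{\lambda_i}\le\frac2n\sum_{j\le n}z_{ij}^2\le\frac2n\big\|(z_{kj})_{k,j\le n}\big\|^2\to8.
\]
This completes the proof of Theorem \ref{thm:vec}.\qed

\subsection{Proof of Theorem \ref{thm:val} for $c<1$}\label{sec:edge}

Here we are in scenario (a). The matrix $B^TB$ is singular, so splitting the Gram matrix, as in Section \ref{sec:val} or in CM, gives no positive lower bound for the last $K$ eigenvalues. Instead we show that the spike rows $W$ can be exchanged for the i.i.d.\ rows $V=n^{-1/2}(z_{kj})_{k\le K}$.

\begin{lemma}\label{lem:trace}
Let $Q$ be a symmetric $n\times n$ matrix determined by $N$, with $\|Q\|=O(1)$. Then $WQW^T$ and $VQV^T$ both equal $(n^{-1}\tr Q)I_K+o(1)$.
\end{lemma}

\begin{proof}
Condition on $(z_{kj})_{k>K}$, so that $Q$ is deterministic. Both matrices then have mean $(n^{-1}\tr Q)I_K$. By polarization and the description of the rows of $W$ in Lemma \ref{lem:blocks}, it suffices to show that
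\begin{equation}\label{eq:quad}
n^{-1}\big(\xi^TQ\xi-\Ex\xi_1^2\,\tr Q\big)\to0
\end{equation}
when $\xi$ lists the first $n$ terms of a centered i.i.d.\ sequence with finite variance.

Suppose first that $|\xi_1|\le L$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for an absolute constant $\kappa>0$,
\[
P\big(|\xi^TQ\xi-\Ex\,\xi^TQ\xi|>s\big)\le2\exp\Big\{-\kappa\Big(\frac{s^2}{L^4\tr Q^2}\wedge\frac s{L^2\|Q\|}\Big)\Big\}.
\]
As $\tr Q^2=O(n)$, taking $s=n^{3/4}$ and using the Borel--Cantelli lemma gives \eqref{eq:quad}. In general, let $\xi'$ be $\xi$ truncated at $L$ and recentered. Replacing $\xi$ by $\xi'$ changes the left side of \eqref{eq:quad} by at most
\[
\|Q\|\big(n^{-1}\|\xi-\xi'\|\,\|\xi+\xi'\|+|\Ex\xi_1^2-\Ex(\xi_1')^2|\big).
\]
By the strong law, the upper limit of this bound tends to zero as $L\to\infty$.
\end{proof}

Put $F=\binom WN$ and $Z=\binom VN$. Fix a rational $t$ outside $[(1-\sqrt c)^2,(1+\sqrt c)^2]$. Let $\sigma=1$ if $t$ is below this interval, and $\sigma=-1$ if it is above. Lemma \ref{lem:BY} gives $\sigma(ZZ^T-tI)\succeq\eta I$ for some constant $\eta>0$. The same bound holds for the block $\sigma(NN^T-tI)$. It also holds for the Schur complement of this block,
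\[
\sigma(VQV^T-tI_K),\qquad Q=I_n-N^T(NN^T-tI)^{-1}N,
\]
whose quadratic form is the minimum of the full form over the last $d-K$ coordinates. (Set $Q=0$ for the finitely many $n$ at which the inverse does not exist.)

Since $\|Q\|\le1+\|N\|^2/\eta=O(1)$, Lemma \ref{lem:trace} shows that $\sigma(WQW^T-tI_K)$ is positive definite too. This matrix is the Schur complement of the same block in $\sigma(FF^T-tI)$, which is therefore positive definite. Thus the spectrum of $FF^T$ lies within $o(1)$ of the interval.

Let $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$. Lemma \ref{lem:blocks} and Assumption \ref{as:noise} give $\Lambda^{-1/2}G=F+o(1)$, so
\[
\{(1-\sqrt c)^2-o(1)\}\,\Lambda\preceq\hS\preceq\{(1+\sqrt c)^2+o(1)\}\,\Lambda.
\]
The same two factors bound $\hl_i/\lambda_{(i)}$, where $\lambda_{(i)}$ is the $i$-th largest of the $\lambda_k$. The assumptions give $\lambda_{(i)}\to1$ uniformly in $i>K$, which proves (ii). If $c=0$, we obtain $\hl_i/\lambda_{(i)}\to1$ for every $i$. Under the proviso in (i) we also have $\lambda_{(i)}/\delta_m\to1$ for $i\in H_m$, and (i) follows.\qed

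\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anderson, T. W. (1963). Asymptotic theory for principal component analysis. \emph{Ann. Math. Statist.} 34, 122--148.
\item Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 26, 316--345.
\item Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} 21, 1275--1294.
\item Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97, 1382--1408.
\item Barlow, J. and Demmel, J. (1990). Computing accurate eigensystems of scaled diagonally dominant matrices. \emph{SIAM J. Numer. Anal.} 27, 762--791.
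\item Barzilai, D. and Shamir, O. (2024). Simple relative deviation bounds for covariance and Gram matrices. arXiv:2410.05754.
\item Cai, T. T., Han, X. and Pan, G. (2020). Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. \emph{Ann. Statist.} 48, 1255--1280.
\item Choi, H. Y. and Marron, J. S. (2019). Theory of high-dimensional outliers. arXiv:1909.02139.
\item Demmel, J. and Veseli\'c, K. (1992). Jacobi's method is more accurate than QR. \emph{SIAM J. Matrix Anal. Appl.} 13, 1204--1245.
\item Dinh, T. H., Le, C. T. and Ho, M. T. (2026). Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.
\item Jirak, M. and Wahl, M. (2018). Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869.
\item Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29, 295--327.
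\item Jung, S. and Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. \emph{Ann. Statist.} 37, 4104--4130.
\item Li, R.-C. (1998). Relative perturbation theory: II. Eigenspace and singular subspace variations. \emph{SIAM J. Matrix Anal. Appl.} 20, 471--492.
\item Ostrovskii, D. M. and Rudi, A. (2019). Affine invariant covariance estimation for heavy-tailed distributions. \emph{Proceedings of the 32nd Conference on Learning Theory}.
\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 1617--1642.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82, 1--9.
\item Shen, D., Shen, H. and Marron, J. S. (2016). A general framework for consistency of principal component analysis. \emph{J. Mach. Learn. Res.} 17. arXiv:1211.2671.
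\item Wang, W. and Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. \emph{Ann. Statist.} 45, 1342--1374.
\end{list}

\end{document}
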